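# Exact minimax estimation of the stable part of a Lévy process with light-tailed Poisson jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ unit-time increments of the sum of a drift, a symmetric $\alpha$-stable process and a compound Poisson process. The Poisson jump law is unknown, subject only to a bound on $E\exp(|Z/T|^\gamma)$. We find the local asymptotic minimax risk, including the constant, for the index and scale of the stable part. The result covers all $0<\alpha<2$ and $0<\gamma<\infty$, and also bounded jumps when $1\le\alpha<2$. The data are exactly as informative about these parameters as the stable jumps exceeding a threshold $R_n$. The threshold changes character on the curve $1/\alpha+1/\gamma=1$. It is explicit off the curve, and on the curve, for finite $\gamma$, it is given by a planar obstacle problem. For a Cauchy process with bounded Poisson jumps, the optimal asymptotic variance for the index is $(\log\log n)/n$.

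*JEL classification:* C13, C14

*Keywords:* Empirical characteristic function; Lévy process; Minimax constant; Obstacle problem; Stable law; Tail index

## 1. Introduction

A simple model for heavy-tailed returns adds a compound Poisson process, representing occasional news, to a stable process. Chen et al. (2010) studied this model at a fixed sampling frequency. They estimated the stable scale $c$ from high frequencies of the empirical characteristic function, and proved that for ordinary smooth jump laws the optimal rate is logarithmic. For the index $\alpha$ they assumed light-tailed Poisson jumps and applied the estimator of Hill (1975). The second term of a stable tail usually has relative size $x^{-\alpha}$, and the rate they quote is then $n^{-1/3}$.

These two parts of their analysis concern different jump laws: the Hill estimator needs light tails, while the lower bound for $c$ is built from heavy ones. This suggests a question. *If the Poisson jumps are light-tailed and otherwise arbitrary, how much information about the stable part survives?*

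We answer it exactly for tails of exponential type with exponent $\gamma$, and for bounded jumps ($\gamma=\infty$) when $\alpha\ge1$. No smoothness of the jump law is assumed. The optimal accuracy is that of an observer who is shown the individual stable jumps larger than a threshold $R_n$. The rates are within logarithmic factors of $n^{-1/2}$.

When $1/\alpha+1/\gamma>1$, the threshold marks the range in which the Poisson jump measure can directly cancel a perturbation of size $n^{-1/2}$. When $1/\alpha+1/\gamma<1$ it is of larger order. The Poisson part then conceals stable jumps far larger than any that it produces itself, and the optimal relative variance depends on neither the stable scale nor the scale of the Poisson jumps.

The closest earlier results are of three kinds. First, Belomestny (2010) obtained logarithmic minimax rates for the index over classes defined by high-frequency behaviour of the characteristic function. Butucea and Matias (2005) and Butucea et al. (2008) treated unknown stable parameters in deconvolution. Secondly, over second-order Pareto classes the minimax rates for a tail index are polynomially slower than $n^{-1/2}$ (Hall and Welsh, 1984; Carpentier and Kim, 2015). Thirdly, Nickl and Reiss (2012) and Trabs (2015) developed root-$n$ efficiency theory for functionals of a Lévy measure when the characteristic function decays polynomially, which excludes a stable component. For high-frequency sampling, where small jumps carry the information, see Mies (2020).

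Section 2 describes the model, estimators and threshold. Section 3 gives matching upper and lower bounds. Proofs are in the Appendix.

## 2. Model and methodology

### 2.1. Lévy process model

The data $X_1,\dots,X_n$ are independent, with characteristic function
$$\phi(t)=\exp\big[itb-c|t|^\alpha+\lambda\{E(e^{itZ})-1\}\big],\tag{2.1}$$
where $\theta=(\alpha,c)\in(0,2)\times(0,\infty)$. Fix $T,\Lambda>0$, $K>1$ and $0<\gamma\le\infty$, and put $V(x)=|x/T|^\gamma$. For $\gamma=\infty$ this means that $V=0$ on $[-T,T]$ and $V=\infty$ elsewhere. The nuisance parameters are restricted only by
$$b\in\mathbb R,\qquad 0\le\lambda\le\Lambda,\qquad E\,e^{V(Z)}\le K.\tag{2.2}$$
Normal jumps correspond to $\gamma=2$, and Laplace jumps to $\gamma=1$. The Lévy measure $\nu_\theta$ of the stable part satisfies
$$\nu_\theta(|x|>R)=c\,\kappa_\alpha R^{-\alpha},\qquad \kappa_\alpha=(2/\pi)\Gamma(\alpha)\sin(\pi\alpha/2).$$

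### 2.2. Estimators

Like Koutrouvelis (1980), Belomestny and Reiss (2006) and Chen et al. (2010), we use linear functionals of the logarithm of the empirical characteristic function $\hat\phi$. For a symmetric signed measure $\mu$, define
$$g(x)=\int\cos(sx/R)\,\mu(ds),\qquad M_\mu(\alpha)=-\kappa_\alpha^{-1}\int|s|^\alpha\mu(ds).$$
With $\tau=\nu_\theta(|x|>R)$, we have
$$\int\log|\phi(s/R)|\,\mu(ds)=\tau M_\mu(\alpha)+\lambda E\{g(Z)-g(0)\}.\tag{2.3}$$
We estimate the left-hand side, using a frequency cut-off $t_n$, by
$$S_\mu=\int_{|s|\le Rt_n}\log\max\{|\hat\phi(s/R)|,n^{-1}\}\,\mu(ds).$$

Take two weights $\mu^{(1)},\mu^{(2)}$ for which the last term in (2.3) is negligible, and whose functions $g$ approximate $I(|x|>R)$ and $\log_+|x/R|$. Solve
$$S_{\mu^{(j)}}=\hat\tau M_{\mu^{(j)}}(\hat\alpha),\quad j=1,2,\qquad\text{and put}\quad\hat c=\hat\tau R^{\hat\alpha}/\kappa_{\hat\alpha}.\tag{2.4}$$
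If $\alpha$ is known, only the first equation is used. In effect, this applies Hill's method to the Lévy measure. The main problem is to find the smallest $R$ for which suitable weights exist.

### 2.3. The threshold

Put $L=\frac12\log n$. For $\alpha>1$, let $p=\alpha/(\alpha-1)$ and
$$H(y)=\sup_t\,(ty-c|t|^\alpha)=p^{-1}(c\alpha)^{1-p}|y|^p,\qquad B=\int_0^{\pi/2}\sin^{\alpha-1}v\,dv.$$

**Case 1:** $1/\alpha+1/\gamma>1$ and $\gamma<\infty$. Put $R_n=TL^{1/\gamma}$.

**Case 2:** $1/\alpha+1/\gamma=1$ and $\gamma<\infty$. Let $u$ be the largest subharmonic function on $\mathbb C$ such that
$$u(x+iy)\le H(y),\qquad u(x)\le V(x)-1\qquad(x,y\in\mathbb R).\tag{2.5}$$
Let $\rho$ be its first zero on the positive real axis. Lemma A.2 shows that $u$ exists and $T<\rho<\infty$. Put $R_n=\rho\,d^{1/p}$, where $d=L$.

**Case 3:** $1/\alpha+1/\gamma<1$. Put $R_n=\rho\,d^{1/p}$, where now
$$\rho=p\,(c/B)^{1/\alpha},\qquad d=\frac{L}{(1/p-1/\gamma)\log L}.$$

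**Case 4:** $\alpha=1$ and $\gamma=\infty$. Put $R_n=(2c/\pi)\log L$.

We do not treat the remaining combination, $\alpha<1$ with $\gamma=\infty$. In Cases 1–4, define
$$k_n=n\,c\,\kappa_\alpha R_n^{-\alpha}.$$
This is the expected number of stable jumps exceeding $R_n$ in absolute value during the observation period.

## 3. Theoretical properties

### 3.1. Properties of the estimators

Fix $\theta_0=(\alpha_0,c_0)$ in one of Cases 1–4, and evaluate $R_n$ and $k_n$ at $\theta_0$. For any fixed $C_0>0$, let $\mathcal C_n$ be the class of laws satisfying (2.1), (2.2) and $|\theta-\theta_0|\le C_0/\log n$. For estimators $\check\alpha$ and $\check c$, consider the normalised errors
$$\xi_1=k_n^{1/2}\,\frac{\check\alpha-\alpha}{\alpha_0},\qquad \xi_2=k_n^{1/2}\,\frac{\check c-c}{c_0\alpha_0\log R_n},\qquad \xi_3=k_n^{1/2}\,\frac{\check c-c}{c_0}.$$
The third is for use when the index is known. Accordingly, let $\mathcal C_{n1}=\mathcal C_{n2}=\mathcal C_n$, and let $\mathcal C_{n3}$ be the subclass on which $\alpha=\alpha_0$.

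**Theorem 3.1.** *In Cases 1–4, the weights and cut-off in (2.4) can be chosen, depending on $\theta_0,\gamma$ and $T$, so that for $j=1,2,3$ the error $\xi_j$ converges in distribution to $N(0,1)$, uniformly over $\mathcal C_{nj}$.*

### 3.2. Optimality

Write $\Phi$ for the standard normal distribution function.

**Theorem 3.2.** *In Cases 1–4, for $j=1,2,3$ and every $z>0$,*
$$\lim_{n\to\infty}\ \inf\ \sup_{P\in\mathcal C_{nj}}P(|\xi_j|>z)=2\{1-\Phi(z)\},\tag{3.1}$$
*where the infimum is over all estimators.*

Thus the optimal asymptotic variance for the index is $\alpha^2/k_n$. Since $\kappa_\alpha B=2^{\alpha-1}\Gamma(\alpha/2)/\Gamma(1-\alpha/2)$, we have
$$\frac n{k_n}\sim\begin{cases}
T^\alpha(c\kappa_\alpha)^{-1}(\tfrac12\log n)^{\alpha/\gamma}&\text{in Case 1},\\[4pt]
\rho^\alpha(c\kappa_\alpha)^{-1}(\tfrac12\log n)^{\alpha-1}&\text{in Case 2},\\[4pt]
p^\alpha\,\dfrac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}\left\{\dfrac{\log n}{4(1-1/\alpha-1/\gamma)\log\log n}\right\}^{\alpha-1}&\text{in Case 3},\\[10pt]
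\log\log n&\text{in Case 4}.
\end{cases}$$

**Remark 1** (*The critical curve*). For $\alpha>1$, controlling the variance of $S_\mu$ essentially requires $g$ to be entire, with growth at most $e^{H(y)}$. Controlling the bias requires $|g|\lesssim e^{V-L}$ on the real line. These are the two obstacles in (2.5). Analyticity carries the smallness of $g$ beyond the region where the second obstacle imposes it. The same relation $1/\alpha+1/\gamma=1$ occurs in the uncertainty principle of Morgan (1934).

### 3.3. Dependence on the centre

Knowledge of $\theta_0$ is not essential.

**Corollary 3.1.** *Given $j,z,C_0$, the class (2.2) and $\epsilon>0$, there is an estimator not depending on $\theta_0$ such that, for every $\theta_0$ in Cases 1–4,*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal C_{nj}}P(|\xi_j|>z)\le2\{1-\Phi(z)\}+\epsilon.$$
*For $j=3$ the estimator uses the known index.*

These results are asymptotic. In Cases 2 and 3 the weights come from an existence theorem, and we make no claim about performance in moderate samples.

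## Appendix. Proofs

We write $(\alpha,c)$ for $\theta_0$, $(\alpha_n,c_n)$ for the true parameter, $R$ for $R_n$, and $z=x+iy$ for a complex variable. Constants $C,\delta>0$ may change from line to line. In every case $R\to\infty$ and $R\le(\log n)^C$. The Fourier transform of $v$ is $v^{\rm Ft}$, and $\|\cdot\|$ denotes total variation.

### A.1. Two extremal functions

The first function is an instance of partial balayage (Gustafsson and Sakai, 1994). We compute it by inverting the Cauchy transform of the Ullman distribution, which is familiar from weighted polynomial approximation (Saff and Totik, 1997).

**Lemma A.1.** *Let $1<\alpha<2$ and $\rho=p(c/B)^{1/\alpha}$. There are a bounded domain $\Omega\subset\{|x|<\rho\}$ containing $(-\rho,\rho)$ and a subharmonic function $u$ such that $u=H(y)$ outside $\Omega$, $u<H(y)$ in $\Omega$, and $u-\log|z|$ is harmonic in $\Omega$ and continuous on its closure.*

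*Proof.* Put $a=(B/c)^{1/\alpha}$ and
$$F(t)=\alpha a^{-\alpha}\int_0^a r^{\alpha-1}(t^2+r^2)^{-1/2}dr,\qquad t\notin[-ia,ia],$$
with the branch for which $F(t)\sim1/t$ at infinity. The function $F$ is odd. Its integrand is bounded in modulus by $r^{\alpha-3/2}\,|r-|\Im t||^{-1/2}$, a uniformly integrable family because $\alpha>1$. Hence $F$ extends continuously to the closed right half-plane.

For $|v|\le a$, splitting the integral at $r=|v|$ gives
$$F(iv)=A(v)-ic\alpha|v|^{\alpha-1}\operatorname{sgn}v,\qquad A(v)=\alpha a^{-\alpha}\int_0^{\sqrt{a^2-v^2}}(v^2+s^2)^{\alpha/2-1}ds.$$
Here $A$ decreases in $|v|$ from $A(0)=p/a=\rho$ to $A(a)=0$. As $|v|$ increases from $a$, the point $F(iv)$ moves monotonically along the imaginary axis to zero.

The boundary map is therefore injective. By the argument principle and oddness, $F$ maps the complement of $[-ia,ia]$ in the Riemann sphere conformally onto
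$$\Omega=\{x+iy:\ |y|<c\alpha a^{\alpha-1},\ |x|<A(H'(y))\}.$$

The inverse map $t(z)$ is $1/z$ plus a holomorphic function. On $\Omega$ put $u=\Re\int t(z)\,dz$, so that $u_x-iu_y=t$. At the boundary point $F(iv)$ we have $H'(y)=-v$. Thus $u$ and $H$ have the same gradient along the rectifiable curve $\partial\Omega$, and we can choose the constant of integration so that they agree there.

Extend $u$ by $H$ outside $\Omega$. The extension is $C^1$ across $\partial\Omega$, so its distributional Laplacian has no boundary term and is nonnegative. Finally, $u_x=\Re t$ has the sign of $x$ in $\Omega$, which gives $u<H$ there. ∎

**Lemma A.2.** *In Case 2 there is a largest subharmonic function $u$ satisfying (2.5). It is even in $x$ and in $y$, and nondecreasing in $|x|$ and in $|y|$. Its first positive zero satisfies $T<\rho<\infty$.*

*Proof.* The function $V_0=\min(0,V-1)$ is bounded and Lipschitz. Let $U$ be subharmonic and satisfy (2.5). The maximum principle on a half-disc of radius $r\le1$ centred at $x$ gives
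$$U(x+iy)\le V_0(x)+Cr+C|y|/r\qquad(|y|\le r).$$
Taking $r=|y|^{1/2}$, we see that for a suitable $C\ge1$, condition (2.5) is equivalent to
$$U\le O_0:=H(y)+\min\{0,V_0(x)+C|y|^{1/2}\}.$$

Let $O_{j+1}(z)$ be the infimum of the averages of $O_j$ over discs centred at $z$. These functions are upper semicontinuous and decrease with $j$. They dominate every admissible $U$, including $H-1$. Their limit $u$ has the sub-mean-value property, and so is the largest admissible function.

A symmetric moving average of an even function that is nondecreasing in $|x|$ has the same two properties. Slicing discs horizontally and vertically, we conclude that every $O_j$, and hence $u$, inherits the symmetry and monotonicity of $O_0$.

Let $u_*$ be the function of Lemma A.1. For large $s$, the function $s^pu_*(z/s)$ satisfies (2.5) and vanishes far out on the real axis. Hence $\rho<\infty$, and $u(\rho)=0$ by upper semicontinuity.

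Finally, consider the two half-discs of small radius $r$ centred at $T$. We have $u\le H(r)$ on their boundaries, and $u\le-\delta r$ on $[T-r,T-r/2]$. By harmonic majorisation, the mean of $u$ on $|z-T|=r/2$ is at most $H(r)-\delta' r$ for some fixed $\delta'>0$. This is negative for small $r$, so $u(T)<0$. ∎

From now on, $u$ is the function of Lemma A.2 in Case 2 and that of Lemma A.1 in Case 3. In both cases,
$$u\le H,\qquad u\ge0\ \text{ on }\{|x|\ge\rho\},\qquad \max_{[-r,r]}u<0\ \text{ for }0<r<\rho.\tag{A.1}$$

### A.2. Propagation of smallness

**Lemma A.3.** *For each $\epsilon\in(0,1)$ there are $\eta>0$ and $c_2\in(0,c)$ with the following property. Suppose that*
$$G(x)=\int\cos(tx)e^{-c_2|t|^\alpha}\mu(dt),\qquad\|\mu\|\le1,\tag{A.2}$$
*and that $|G|\le\exp\{V-(1-\eta)L\}$ on $\mathbb R$. Then $\sup_{|x|\le(1-\epsilon)R}|G(x)|=o(R^{-3})$, uniformly in $G$.*

*Proof.* In Case 1, it suffices to take $\eta<1-(1-\epsilon)^\gamma$.

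In Cases 2 and 3, choose $c_2$ so that $\sup_t(ty-c_2|t|^\alpha)=(1+\eta)H(y)$. Put $s^p=(1-3\eta)/(1+\eta)$, with $\eta$ so small that $s>1-\epsilon$. The function
$$U(z)=\frac{\log|G(sd^{1/p}z)|}{(1-3\eta)d}$$
is subharmonic and at most $H(y)$. In Case 2 it satisfies (2.5), so $U\le u$.

In Case 3, let $r=T(\eta L)^{1/\gamma}d^{-1/p}$, so that $\log r\sim-L/d$. For large $n$ we have $U\le(1+\eta)\log r$ on $[-r,r]$. Compare $U$ on $\Omega\setminus[-r,r]$ with the harmonic function
$$u(z)+\log\big|\{1+(1-r^2/z^2)^{1/2}\}/2\big|.$$
Its boundary values are $H+o(1)$ on $\partial\Omega$ and $\log r+O(1)$ on $[-r,r]$. Its second term is nonpositive for real $z$ outside $[-r,r]$. The maximum principle therefore gives $U(x)\le u(x)+o(1)$ for $r<|x|<\rho$.

In both cases, (A.1) yields $|G|\le e^{-\delta d}$ on $|x|\le(1-\epsilon)R$. This suffices because $d\asymp R^p$.

In Case 4, take $(1-\epsilon)c<c_2<c$ and $\eta=1/2$. Then $|G|\le1$ on the strip $|y|<c_2$. The map $w=\tanh\{\pi z/(4c_2)\}$ sends this strip to the unit disc, and sends $[-T,T]$ to a fixed slit. By comparison with a multiple of $-\log|w|$ on an annulus, the harmonic measure of the slit at $w$ is at least $\delta(1-|w|)$. Hence, for $|x|\le(1-\epsilon)R$,
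$$\log|G(x)|\le-\delta Le^{-\pi|x|/(2c_2)}\le-\delta L^{1-(1-\epsilon)c/c_2}.\qquad∎$$

### A.3. Construction of the weights

We use two classical facts.

(a) For every $q>1$ there is a nonzero entire function bounded in modulus by $C\exp(-\delta|x|^q+C|y|^q)$ (Gel'fand and Shilov, 1968, Chapter IV). Multiply it by its conjugate reflection, symmetrise, dilate and normalise. For each $\beta>0$ this gives an even entire function $J$, real on $\mathbb R$, with
$$\int J=1,\qquad |J(z)|\le C\exp(-\delta|x|^q+\beta|y|^q).$$
Shifting the contour gives $|J^{\rm Ft}(t)|\le C\exp(-\beta'|t|^{q/(q-1)})$, where $\beta'\to\infty$ as $\beta\to0$.

(b) If $\Psi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-2\Psi}<\infty$, then $\bar\partial w=h$ has a solution satisfying
$$\int|w|^2e^{-2\Psi}(1+|z|^2)^{-2}\le\int|h|^2e^{-2\Psi}$$
(Hörmander, 1990, Theorem 4.4.2).

**Lemma A.4.** *Let $f$ be real, even and smooth, with compact support in $\{|x|>1\}$. Write $f(x)=\int\cos(sx)\mu(ds)$ with $\mu$ symmetric. There are $c_1>c$, $\eta>0$ and symmetric signed measures $\mu_n$ such that*
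$$\|\mu_n-\mu\|\to0,\qquad\int(1+s^2)e^{c_1|s/R|^\alpha}|\mu_n|(ds)=O(1),\tag{A.3}$$
*and such that $g_n(x)=\int\cos(sx/R)\mu_n(ds)$ satisfies*
$$|g_n|\le C\exp\{V-(1+\eta)L\}\quad\text{on }\mathbb R.\tag{A.4}$$

*Proof.* Say that a sequence $g_n$ *represents* $f$ if (A.3) holds for some $c_1>c$. Such a sequence is bounded on $\mathbb R$, so (A.4) needs checking only where $V<(1+\eta)L$. Representation is preserved when we add real even functions $v_n$ satisfying
$$|v_n^{\rm Ft}(t)|\le o(R^{-2})\,e^{-c'|t|^\alpha}\quad\text{for some }c'>c.\tag{A.5}$$

Choose $\epsilon>0$ so that $f$ vanishes on $|x|\le1+4\epsilon$. If $q/(q-1)\ge\alpha$ and $\beta$ is small, then $g^0=f(\cdot/R)*J$ represents $f$, because its measure is $J^{\rm Ft}(s/R)\mu(ds)$. Moreover, $|g^0(z)|\le Ce^{\beta|y|^q}$ everywhere, and
$$|g^0(z)|\le C\exp(-\delta R^q+\beta|y|^q)\qquad\text{for }|x|\le(1+3\epsilon)R.\tag{A.6}$$

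*Case 1.* Choose $q>\max(1,\gamma)$ with $q/(q-1)>\alpha$. Then $R^q/L\to\infty$, while $V\ge(1+3\epsilon)^\gamma L$ outside the range of (A.6). Thus $g_n=g^0$ suffices.

*Case 4.* Take $q=2$, $c'=(1+\epsilon)c$ and $m=\lceil L\log L\rceil$, and put
$$g_n(z)=g^0(z)\tanh^{2m}\{\pi z/(4c')\}.$$
This is $O(e^{-\delta m})$ on $[-T,T]$, which gives (A.4). On $|y|\le c'$, the second factor has modulus at most one, and differs from one by at most $4me^{-\pi|x|/(2c')}$. Use this bound for $|x|>(1+2\epsilon)R$, and (A.6) elsewhere, to obtain
$$\sup_{|y|\le c'}\int|(g_n-g^0)(x+iy)|\,dx=O(e^{-\delta R}).$$
A contour shift gives (A.5) for $g_n-g^0$.

*Cases 2 and 3.* Let $\omega(x)=\{\sin(\sigma x)/(\sigma x)\}^4$, with $\sigma$ so small that $\omega>0$ on the support of $f$. Choose $\eta>0$ with $(1+2\eta)(1+\epsilon)^{-p}\le1-3\eta$. Construct $g^0$ from $f/\omega$ in place of $f$, taking $q=p$ and $\beta$ small enough that $\beta|y|^p\le\eta H(y)/2$. Since $\omega^{\rm Ft}$ has compact support, $\omega(\cdot/R)g^0$ represents $f$.

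Define the subharmonic function
$$\Psi(z)=(1+2\eta)\,d\,u\Big(\frac z{(1+\epsilon)d^{1/p}}\Big)+\eta H(y).$$
By (A.1), $\Psi\le(1-2\eta)H$ everywhere, and $\Psi\ge\eta H$ on $|x|\ge(1+\epsilon)R$.

Let $\vartheta\in[0,1]$ be a fixed smooth function of $x/R$, equal to zero for $|x|\le(1+2\epsilon)R$ and to one for $|x|\ge(1+3\epsilon)R$. For $h=g^0\bar\partial\vartheta$, (A.6) gives $\int|h|^2e^{-2\Psi}\le Ce^{-\delta R^p}$. Take $w$ from (b). Then $g^1=\vartheta g^0-w$ is entire.

Apply the mean-value inequality on unit discs to the entire function $g^1-g^0=(\vartheta-1)g^0-w$. By (A.6) and (b), the function $v_n=\omega(\cdot/R)(g^1-g^0)$ satisfies
$$|v_n(z)|\le CR^4e^{-\delta R^p}(1+|z|)^{-2}e^{(1-\eta)H(y)}.$$
Shifting the contour and optimising over $y$ gives (A.5). Hence the real even part $g_n$ of $\omega(\cdot/R)g^1$ represents $f$.

It remains to check (A.4). If $V(x)<(1+\eta)L$, then $|x|\le(1+\epsilon)R$ for large $n$. Thus $g^1=-w$ on the unit disc about $x$, and
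$$|g^1(x)|\le CR^2\exp\Big\{\sup_{|z-x|\le1}\Psi(z)\Big\}.$$
In Case 2, the bound $u\le O_0$ shows that the supremum is at most $V(x)-(1+2\eta)L+o(L)$. In Case 3 we have $|z|\le CL^{1/\gamma}$ on this disc, and the logarithmic pole of $u$ gives the bound $-(1+2\eta)L+o(L)$. This proves (A.4). ∎

### A.4. Proof of Theorem 3.1

Consider any sequence of laws in $\mathcal C_n$. Put $\tau_n=c_n\kappa_{\alpha_n}R^{-\alpha_n}$, so that $n\tau_n\sim k_n$. Let $Y_a$ have the Pareto law $P(Y_a>y)=y^{-a}$ for $y\ge1$, and write $Y=Y_\alpha$.

Take $f$ and $\mu_n$ from Lemma A.4, and set $t_n^\alpha=2L/(c+c_1)$. We first show that
$$k_n^{1/2}\{S_{\mu_n}/\tau_n-M_{\mu_n}(\alpha_n)\}\to N\{0,Ef(Y)^2\}\quad\text{in distribution}.\tag{A.7}$$

*Bias.* By (2.2) and (A.4), the last term in (2.3) is $O(n^{-1/2-\delta})$. Also $|\log|\phi(s/R)||\le C(1+s^2)$. By (A.3), the frequency cut-off therefore contributes $O(e^{-c_1t_n^\alpha})=O(n^{-1/2-\delta})$.

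*Linearisation.* Uniformly for $1\le|t|\le t_n$ we have $c_n|t|^{\alpha_n}\sim c|t|^\alpha$. Hence
$$|\phi(t)|^{-1}\le C\min(e^{c_1|t|^\alpha},n^{1/2-\delta})\qquad(|t|\le t_n).$$
Put $\Delta=\hat\phi/\phi-1$. Treating $|\Delta|\le\frac12$ and $|\Delta|>\frac12$ separately gives
$$\big|\log\max(|\hat\phi|,n^{-1})-\log|\phi|-\Re\Delta\big|\le C|\Delta|^2\log n.$$
Since $E|\Delta|^2\le n^{-1}|\phi|^{-2}$, it follows from (A.3) that
$$S_{\mu_n}=\tau_nM_{\mu_n}(\alpha_n)+\frac1n\sum_{j=1}^n\{\zeta_n(X_j)-E\zeta_n(X_j)\}+O_p(n^{-1/2-\delta}),$$
where
$$\zeta_n(x)=\int_{|s|\le Rt_n}e^{isx/R}\phi(s/R)^{-1}\mu_n(ds)$$
is real and uniformly bounded.

*Variance.* The quantity $R^\alpha\operatorname{var}\zeta_n(X_1)$ is the integral, over the truncated range and against $\mu_n\otimes\mu_n$, of
$$R^\alpha\left[\frac{\phi\{(s+s')/R\}}{\phi(s/R)\phi(s'/R)}-1\right].$$
The drift cancels, and the Poisson part contributes $O(|ss'|R^{-2})$ to the logarithm of the ratio. The integrand thus converges locally uniformly to $c(|s|^\alpha+|s'|^\alpha-|s+s'|^\alpha)$.

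We have $1-|\phi(s/R)|^2\le CR^{-\alpha}(1+s^2)$. By the Cauchy–Schwarz inequality, the integrand is bounded in modulus by
$$C(1+|s|)(1+|s'|)\exp\{c_1(|s/R|^\alpha+|s'/R|^\alpha)\}.$$
Condition (A.3) supplies uniform integrability, and the Lévy–Khintchine formula then gives
$$R^\alpha\operatorname{var}\zeta_n(X_1)\to\int f^2d\nu_{\theta_0}=c\kappa_\alpha Ef(Y)^2.$$
Lindeberg's condition holds because $\zeta_n$ is bounded and $k_n\to\infty$. This proves (A.7). By linearity it holds jointly for a pair $\mathbf f=(f_1,f_2)^\top$, using the smaller of the two constants $c_1$.

*Solving the equations.* By (A.3), $M_{\mu_n}(a)\to Ef(Y_a)$ in $C^1$ on compact subsets of $(0,2)$. The limiting Jacobian of (2.4) in the variables $(\hat\tau/\tau_n,\hat\alpha)$ is
$$\mathcal J=E\{\mathbf f(Y)\ell^\top\},\qquad\ell=(1,\ \alpha^{-1}-\log Y)^\top.$$
Choose $f_1(Y)$ and $f_2(Y)$ close in $L^2$ to $1$ and $\log Y$. Then $\mathcal J$ is invertible, and with probability tending to one there is a unique solution near $(1,\alpha)$. Centred at $(1,\alpha_n)$ and multiplied by $k_n^{1/2}$, it is asymptotically normal with covariance
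$$\mathcal J^{-1}E\{\mathbf f(Y)\mathbf f(Y)^\top\}\mathcal J^{-\top}.$$
As the $L^2$ approximation improves, this tends to $\{E(\ell\ell^\top)\}^{-1}=\operatorname{diag}(1,\alpha^2)$.

For the scale,
$$\log(\hat c/c_n)=(\hat\alpha-\alpha_n)\log R+O_p(k_n^{-1/2}).$$
When the index is known, the limiting variance of $\xi_3$ is $Ef_1(Y)^2/\{Ef_1(Y)\}^2$. Thus each $\xi_j$ is uniformly asymptotically centred normal, with variance as close to one as we wish. Letting the approximation improve sufficiently slowly with $n$ completes the proof. ∎

### A.5. Proof of Theorem 3.2

In view of Theorem 3.1, only the lower bound is needed. Fix $\epsilon\in(0,1)$, and put $R'=(1-\epsilon)R$ and $k=(1-\epsilon)^{-\alpha}k_n$. For fixed $h\in\mathbb R^2$, define $\theta_n=(\alpha_n,c_n)$ by
$$n\nu_{\theta_n}(|x|>R')=k(1+h_1k^{-1/2}),\qquad\alpha_n=\alpha(1+h_2k^{-1/2}).$$
Then $|\theta_n-\theta_0|=O(n^{-1/2}R)$. Let $D$ be the restriction of $\nu_{\theta_n}-\nu_{\theta_0}$ to $[-R',R']$. Differentiating the Lévy density in $\theta$ gives
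$$\int x^2|D|(dx)\le Cn^{-1/2}R^3.\tag{A.8}$$
Fix an even probability density $f_0\ge\delta e^{-V}/(1+x^2)$ with $\int e^Vf_0<K$. Such a density exists because $K>1$.

*Step 1: concealing $D$.* We use duality between approximation and linear estimation, a standard device in minimax theory (compare Donoho and Liu, 1991). Take $\eta$ and $c_2$ from Lemma A.3, and put $\sigma_n=n^{-\eta/10}$. We claim that there is an even function $e_n$, with $|e_n|\le\sigma_nf_0$, such that
$$\mathcal E(t)=\int(\cos tx-1)\{D(dx)-e_n(x)dx\}$$
satisfies
$$|\mathcal E''(t)|\le\min\{1,\ o(n^{-1/2})\,e^{c_2|t|^\alpha}\}.\tag{A.9}$$
The bound by one is automatic for large $n$. By the Hahn–Banach theorem in $C_0(\mathbb R)$,
$$\inf_{e_n}\sup_t e^{-c_2|t|^\alpha}|\mathcal E''(t)|=\sup_G\Big\{\int x^2G\,dD-\sigma_n\int x^2|G|f_0\,dx\Big\},\tag{A.10}$$
where $G$ ranges over (A.2). We have $|G|\le1$ on $\mathbb R$. If the expression in braces is positive, (A.8) therefore gives
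$$\int x^2|G|f_0\,dx\le Cn^{-1/2}R^3/\sigma_n.$$

Suppose that $V(x)\le L$. Choose an interval $I\ni x$ of length $\sigma_n$ on which $V\le V(x)+1$. It contains a subinterval of length $\sigma_n/4$ at distance at least $\sigma_n/4$ from zero. Each derivative of $G$ is bounded, uniformly in $G$. Taylor's theorem and equivalence of norms on polynomials of degree less than $j$ give
$$|G(x)|\le C_j\Big\{\sigma_n^{-3}\int_Is^2|G(s)|\,ds+\sigma_n^j\Big\}\le n^{-1/2+2\eta/5+o(1)}e^{V(x)},$$
provided the fixed integer $j$ is large enough.

Thus $|G|\le\exp\{V-(1-\eta)L\}$ where $V\le L$, and this bound is trivial elsewhere. Lemma A.3 and (A.8) show that (A.10) is $o(n^{-1/2})$, which proves the claim.

*Step 2: comparing the laws.* Let $P_h$ and $Q_h$ be the symmetric infinitely divisible laws, without Gaussian part, whose Lévy measures are respectively
$$\nu_{\theta_n}+(\tfrac12\Lambda f_0-e_n)\,dx,\qquad\nu_{\theta_n}-D+\tfrac12\Lambda f_0\,dx.$$
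For large $n$ we have $P_h\in\mathcal C_n$. The characteristic functions satisfy
$$\phi_Q=\phi_Pe^{-\mathcal E},\qquad0<\phi_P\le e^{-c_n|t|^{\alpha_n}},\qquad0<\phi_Q\le Ce^{-c|t|^\alpha}.$$

Let $m(t)$ denote the right-hand side of (A.9). Then $|\mathcal E|\le mt^2$ and $|\mathcal E'|\le m|t|$. Also $|(\log\phi_P)^{(j)}|\le C(1+|t|^{\alpha_n-j})$ for $j=1,2$. Consequently $\Upsilon=\phi_P-\phi_Q=\phi_P(1-e^{-\mathcal E})$ is $C^1$, and for $t\neq0$,
$$|\Upsilon|+|\Upsilon''|\le C\,m(t)(1+t^4)\max(\phi_P,\phi_Q).$$
For $|t|\le n$ the maximum is at most $Ce^{-c_3|t|^\alpha}$, where $c_2<c_3<c$. For $|t|>n$ it is at most $\exp(-|t|^{\alpha/2})$. By Parseval's identity, the densities $p_h$ and $q_h$ satisfy
$$\int(1+x^4)(p_h-q_h)^2dx=o(n^{-1}).$$

The event of no Poisson jump shows that $p_h$ is at least $e^{-\Lambda}$ times the stable density. Hence $p_h\ge\delta(1+|x|)^{-3}$, uniformly for $\theta_n$ near $\theta_0$. It follows that $\int(p_h-q_h)^2/p_h=o(n^{-1})$, and so
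$$\|P_h^{\otimes n}-Q_h^{\otimes n}\|\to0.\tag{A.11}$$

*Step 3: the large jumps.* Under $Q_h$, only the stable jumps exceeding $R'$ in absolute value have a law depending on $h$. Revealing these jumps can only help the statistician. Their number is Poisson with mean $k(1+h_1k^{-1/2})$. Their absolute sizes, divided by $R'$, are independent Pareto variables with index $\alpha(1+h_2k^{-1/2})$. This experiment is locally asymptotically normal in $h$, with identity information matrix.

The normalised targets in $\xi_1$ and $\xi_2$ are $h_2$ and $h_2+o(1)$. For $\xi_3$ we set $h_2=0$, and the target is $h_1$. In each case the normalisation here uses $k$ in place of $k_n$.

Apply the local asymptotic minimax theorem in its form with suprema over finite sets of $h$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). It bounds the limiting risk below by the corresponding Gaussian risk. By (A.11), the lower limit in (3.1) is at least
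$$2\big[1-\Phi\{z(1-\epsilon)^{-\alpha/2}\}\big].$$
Let $\epsilon\downarrow0$. ∎

### A.6. Proof of Corollary 3.1

Compute $\hat\phi$ from the first $\lceil n/\log n\rceil$ observations. At $t=n^{-1/4}$ and $t=2n^{-1/4}$,
$$-\log|\hat\phi(t)|=c_nt^{\alpha_n}+O_p(n^{-1/2}\log n).$$
Solving the two equations estimates the parameter with error $O_p(n^{-\delta})$, uniformly over $\mathcal C_n$. Round this estimate to a grid of mesh $1/\log n$. If its index is within $(C_0+2)/\log n$ of a solution in $(0,2)$ of $1/\alpha+1/\gamma=1$, replace the index by that solution. For $j=3$, use the known index.

With probability tending to one, the resulting point $\tilde\theta$ belongs to the same case as $\theta_0$. It also lies within $C_1/\log n$ of both $\theta_0$ and the true parameter, where $C_1$ depends only on $C_0$.

On this event $k_n(\tilde\theta)/k_n(\theta_0)\to1$. In Cases 1, 3 and 4 this follows from the formulae. In Case 2 we need continuity of $\rho$ in $c$. Increasing $c$ replaces $H$ by $s^{-p}H$ for some $s>1$, which shrinks the admissible class, while $u(z/s)$ remains admissible. The new first zero therefore lies in $[\rho,s\rho]$.

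Fix $z'<z$. To the remaining observations apply an estimator whose risk at level $z'$ is within $1/n$ of minimax for the class with centre $\tilde\theta$ and radius $C_1/\log n$. That class is contained in the class with centre $\theta_0$ and radius $2C_1/\log n$. By Theorem 3.1, the limiting risk at level $z$ is at most $2\{1-\Phi(z')\}$. Take $z'$ sufficiently close to $z$. ∎
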